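# Testing Conditional Density Models with Kernels against Every Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kernel Conditional Stein Discrepancy (KCSD) is known to vanish exactly when a conditional density model is correct, provided that the unknown data distribution meets several integrability conditions. We remove these conditions for translation-invariant kernels. We show that 1) the KCSD separates every positive, continuously differentiable model from every joint distribution for which the expectation defining it exists, as long as the spectral measures of the kernels charge every set of positive Lebesgue measure; 2) for integrable radial kernels this condition is necessary, and $C_0$-universality is not enough; and 3) under a mild growth condition, the KCSD test is consistent against all alternatives if and only if its Stein kernel is bounded from below. In that case the wild bootstrap test attains the largest possible type-II error exponent against every alternative, with no density or moment required of the data. The criterion holds for a broad class of regression and mixture models with Gaussian kernels. It fails for the standard normal model with the usual inverse multiquadric kernel.

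## 1 INTRODUCTION

A conditional density model $p(y|x)$ describes a response given a covariate and leaves the distribution of the covariate unspecified. Checking such a model against a joint sample is a classical problem (Andrews, 1997; Zheng, 2000). Since the check is run because the data distribution is unknown, its guarantees should ask as little of that distribution as possible.

For models known only up to normalization, Jitkrittum, Kanagawa and Schölkopf (2020) introduced the Kernel Conditional Stein Discrepancy (KCSD), building on the Kernel Stein Discrepancy (KSD) of Chwialkowski et al. (2016) and Liu et al. (2016). Their main theorem says that the KCSD is zero exactly when the model is correct. It assumes that the data have a differentiable conditional density, that the Fisher divergence from the model is bounded uniformly in the covariate, and that two further integrals are finite. Matteucci and Kalinke (2026) recently extended the theorem to general domains without requiring densities. They retain the two integrability conditions.

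For unconditional models, separation was studied in depth by Barp et al. (2024). They show that the KSD separates the model from distributions that integrate its score, and from densities obeying certain $L^2$ conditions. If the score grows at most root-exponentially, they obtain separation from all distributions, with the KSD defined as a supremum over integrable test functions. Each result thus restricts either the data or the growth of the score. Separation in the last sense also does not by itself make a test consistent.

A second line of work asks how quickly the type-II error vanishes. Tests based on lower semicontinuous functionals often attain the best exponential rate (Kallenberg and Kourouklis, 1992; Canay and Otsu, 2012). Zhu et al. (2019) proved this for the unconditional KSD under the convergence-control conditions of Gorham and Mackey (2017). Their U-statistic result needs a bounded Stein kernel. They note that bootstrap thresholds are difficult to analyze, and cap them by a deterministic threshold.

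In the present work, we first prove that the KCSD separates whenever it exists as an expectation (Section 3). No growth condition is placed on the model, which need only be measurable in the covariate. We also identify the condition on the kernels that this requires. We then characterize when the KCSD test is consistent against every alternative, and show that this property already implies the optimal error exponent (Section 4). This result covers unbounded Stein kernels and the unmodified wild bootstrap. To our knowledge, these results are new even without a covariate.

## 2 BACKGROUND

We recall the KCSD in Section 2.1 and describe the kernels we use in Section 2.2. We write $z=(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ and $d=d_x+d_y$. The score of the model is $s(z)=\nabla_y\log p(y|x)$.

### 2.1 KERNEL CONDITIONAL STEIN DISCREPANCY (KCSD)

Let $k$ be a kernel on the covariates and $l$ a kernel on the responses. Set $\xi_z=s(z)\,l(y,\cdot)+\nabla_y l(y,\cdot)$. For data with density $r(y|x)r_x(x)$, the KCSD is $\|\mathbb E\,k(x,\cdot)\otimes\xi_z\|^2$. Theorem 1 of Jitkrittum et al. (2020), which also allows an operator-valued covariate kernel, assumes that

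- **(A1)** both kernels are $C_0$-universal;
- **(A2)** $\operatorname{ess\,sup}_x\mathbb E_{y\sim r(\cdot|x)}\|\nabla_y\log (p(y|x)/r(y|x))\|^2<\infty$;
- **(A3)** $\mathbb E\,\|\mathbb E[\xi_z\mid x]\|^2<\infty$;
- **(A4)** $\mathbb E\,\|k(x,\cdot)\otimes\xi_z\|<\infty$.

It concludes that the KCSD is zero if and only if $p(\cdot|x)=r(\cdot|x)$ for $r_x$-almost all $x$. Under (A4), the KCSD equals $\mathbb E H(z,z')$ for two independent observations $z,z'$, where $H(z,z')=k(x,x')\langle\xi_z,\xi_{z'}\rangle$ is the *Stein kernel*.

### 2.2 TRANSLATION-INVARIANT KERNELS

Throughout, the kernels are $k(x-x')$ and $l(y-y')$. Here $k$ and $l$ are real positive definite functions with $k(0)=l(0)=1$, $k$ is continuous, and $l$ is twice continuously differentiable. With $\kappa(z)=k(x)l(y)$, the Stein kernel is

$$H(z,z')=\kappa(z-z')\,s(z)^\top s(z')+(s(z')-s(z))^\top\nabla_y\kappa(z-z')-\Delta_y\kappa(z-z'),\tag{1}$$

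and (A4) amounts to $\mathbb E\|s\|<\infty$.

By Bochner's theorem, $k$ and $l$ are Fourier transforms of probability measures $\Lambda_k$ and $\Lambda_l$, called their spectral measures. A kernel of this type that vanishes at infinity is $C_0$-universal exactly when its spectral measure charges every nonempty open set (Sriperumbudur et al., 2011). We call a kernel **spectrally positive** if its spectral measure charges every Borel set of positive Lebesgue measure. Gaussian, inverse multiquadric (IMQ) and Matérn kernels are spectrally positive.

## 3 THE KCSD OF AN ARBITRARY JOINT DISTRIBUTION

This section removes (A2)–(A4). Complete proofs of all results are in Section A (appendix).

**Problem Setting** Let $\mathcal X\subseteq\mathbb R^{d_x}$ be a nonempty Borel set and let $\mathcal Z=\mathcal X\times\mathbb R^{d_y}$. A *model* is a Borel function $p(y|x)>0$ on $\mathcal Z$ such that each $p(\cdot|x)$ is a continuously differentiable probability density. The sample $z_1,\dots,z_n$ is drawn i.i.d. from an arbitrary Borel probability measure $R$ on $\mathcal Z$, with marginal $R_x$ and conditionals $R(\cdot|x)$. We test

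$$H_0:\ R=R_x\otimes p\qquad\text{vs}\qquad H_1:\ R\ne R_x\otimes p,$$

and call $R$ a *null law* or an *alternative* accordingly. Taking $\mathcal X$ to be a single point gives the unconditional problem.

**Population statistic** Let $H^+$ and $H^-$ be the positive and negative parts of $H$. We define

$$D_p(R)=\iint H\,dR\,dR\in[-\infty,\infty],$$

and say that it *exists* unless $H^+$ and $H^-$ both have infinite integral. It is the expectation of the usual estimator, and it agrees with the KCSD of Section 2.1 under (A4).

**Theorem 1** (The KCSD separates whenever it exists). *Let $p$ be any model, and let $R$ be any law for which $D_p(R)$ exists.*

1. *$D_p(R)\in[0,\infty]$, and $D_p(R)=0$ under $H_0$.*
2. *If $k$ and $l$ are spectrally positive, then $D_p(R)=0$ if and only if $H_0$ holds.*
3. *The same equivalence holds if $k$ and $l$ are $C_0$-universal and $\int\|s\|\,dR<\infty$.*

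*Proof (sketch).* We want to deduce the distributional identity $\nabla_yR=sR$, which characterizes the null, as in Barp et al. (2024). The obstacle is that $sR$ may have infinite mass, so it need not have a Fourier transform. However, two nearby points with large, nearly parallel scores give a large positive value of $H$. Integrability of $H^+$ therefore makes the masses of $\|s\|R$ on a grid of cubes square summable. A mollification of $sR-\nabla_yR$ then lies in $L^2$, and spectral positivity forces its Fourier transform to vanish. Section A.1 gives the details. ∎

Part 2 is the main statement. Part 3 is close to what follows by combining Barp et al. (2024) with Matteucci and Kalinke (2026). We include it so that, in the present setting, Theorem 1 contains the theorem recalled in Section 2.1. The next result shows that the difference between the two kernel conditions is real.

**Theorem 2** (Spectral positivity is necessary). *Let $\mathcal X=\mathbb R^{d_x}$, let $k$ and $l$ be integrable, and let $l$ be radial. If either kernel is not spectrally positive, there are a model $p$ and an alternative $R$ with a smooth positive density such that*
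$$\iint|H|\,dR\,dR<\infty\qquad\text{and}\qquad D_p(R)=0.$$
*This occurs for some $C_0$-universal kernels in the Schwartz class.*

The two conditions differ because a finite measure has a continuous Fourier transform, whereas the transform of an $L^2$ function can live on a nowhere dense set. Almost-everywhere nonvanishing appears for the same reason in Wiener's (1932) theorem on translates in $L^2$.

### 3.1 TWO TESTS AND THEIR CONSISTENCY

For a vector of signs $\epsilon\in\{-1,1\}^n$, let

$$\widehat D=\frac1{n(n-1)}\sum_{i\ne j}H(z_i,z_j),\qquad \widehat D^{\epsilon}=\frac1{n(n-1)}\sum_{i\ne j}\epsilon_i\epsilon_jH(z_i,z_j).$$

**Threshold test** Reject if $\widehat D>\gamma_n$, where $0\le\gamma_n\to0$ is deterministic. This includes comparing $n\widehat D$ with a nonnegative quantile of an asymptotic null distribution.

**Wild bootstrap test** Fix $\alpha\in(0,1/2)$. Draw $B=B_n$ independent uniform sign vectors, where $B_n\to\infty$ at any speed. Let $N_B$ count those with $\widehat D^{\epsilon}\ge\widehat D$, and reject if $(1+N_B)/(1+B)\le\alpha$. Diagonal terms cancel in this comparison, so the V-statistic gives the same test.

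The wild bootstrap test is known to have asymptotic level $\alpha$ at null laws with $\int H(z,z)\,dR<\infty$, that is, with $\int\|s\|^2dR<\infty$ (Dehling and Mikosch, 1994; see also Matteucci and Kalinke, 2026). Our concern is its power. We write $\beta_n(R)$ for the probability that a test accepts $H_0$ when the data are drawn from $R$.

**Corollary 3.** *Let $k$ and $l$ be spectrally positive. For both tests, $\beta_n(R)\to0$ for every alternative $R$ such that $D_p(R)$ exists.*

## 4 CONSISTENCY AGAINST EVERY ALTERNATIVE AND THE OPTIMAL EXPONENT

We now ask when the last condition on $R$ can be dropped as well, and how fast $\beta_n(R)$ vanishes. Let $c(x)=\mathrm{KL}(p(\cdot|x)\,\|\,R(\cdot|x))\in[0,\infty]$, and define

$$I(R)=-\log\int e^{-c}\,dR_x,\qquad \bar I(R)=\int c\,dR_x .$$

For every alternative, $0<I(R)\le\bar I(R)\le\infty$. Let $\beta_n(R|X)$ be the probability of acceptance given the covariate sequence $X=(x_1,x_2,\dots)$.

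Call a sequence of tests *valid* if, under each null law, the upper limit of its rejection probability is less than one. Every test of asymptotic level $\alpha$ is valid. The following form of the converse to the Chernoff–Stein lemma gives the benchmark. It applies even to tests designed for a known $R$.

**Proposition 4.** *Every valid sequence of tests satisfies $\limsup_n-\frac1n\log\beta_n(R)\le I(R)$. Moreover, for $t>\bar I(R)$, the probability that $\beta_n(R|X)\le e^{-nt}$ does not tend to one.*

We say that $H$ has *bounded sections* if $\sup_{z'}|H(z,z')|<\infty$ for each fixed $z$. For Gaussian kernels, this holds whenever $\|s(z)\|\le Ce^{C\|z\|}$.

**Theorem 5** (Criterion for consistency against every alternative). *Let $k$ and $l$ be spectrally positive, let $p$ be any model, and fix either test of Section 3.1. Consider the following statements.*

- *(a) $\inf_{z,z'}H(z,z')>-\infty$.*
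- *(b) $D_p(R)$ exists for every $R$.*
- *(c) For every alternative $R$,*
$$\liminf_n-\tfrac1n\log\beta_n(R)\ge I(R),\qquad \liminf_n-\tfrac1n\log\beta_n(R|X)\ge\bar I(R)\ \text{ almost surely}.$$
- *(d) For every alternative $R$, $\beta_n(R)\to0$.*

*Then (a) ⇔ (b) ⇒ (c) ⇒ (d). If $H$ has bounded sections, all four are equivalent.*

*Proof (sketch).* The difference $\widehat D-\widehat D^\epsilon$ has coefficients $1-\epsilon_i\epsilon_j\ge0$, so it can only decrease when $H$ is truncated from above. Under (a) the truncated kernel is bounded. Up to a superexponentially unlikely event, acceptance then places the empirical measure in a closed set. As the truncation is removed, these sets shrink to laws $Q$ with $D_p(Q)\le0$. Such a $Q$ is not known to have any smoothness or moments, but Theorem 1 identifies it as a null law. Sanov's theorem, used as in the works cited in Section 1, gives (c). If (a) fails, a single pair of outliers can outweigh the rest of the sample. We build one alternative that produces such pairs at infinitely many sample sizes. Section A.5 gives the details. ∎

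By Proposition 4, a valid test that satisfies (c) has $-\frac1n\log\beta_n(R)\to I(R)$. This exponent does not depend on the kernels or on $\alpha$, and knowing the alternative could not improve it.

### 4.1 CHOOSING THE BOOTSTRAP

The condition $B_n\to\infty$ is needed. With $B$ fixed, all sign vectors are constant with probability $2^{-(n-1)B}$, so the exponent is at most $B\log2$.

The choice of weights also matters. Jitkrittum et al. (2020) use
$$\widehat D^*=n^{-2}\sum_{i\ne j}(W_i-1)(W_j-1)H(z_i,z_j),\qquad W\sim\mathrm{Multinomial}(n;\tfrac1n,\dots,\tfrac1n).$$
Liu and Briol (2025) showed that outliers can force a KSD test with multinomial weights to reject. They can also force it to accept.

**Proposition 6.** *Suppose that $H$ has bounded sections, $s$ is unbounded, and $\alpha\le0.035$. If $\widehat D^*$ replaces $\widehat D^\epsilon$ in the bootstrap test, then $\limsup_n\beta_n(R)>0$ for some alternative $R$.*

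### 4.2 TILTING THE KERNEL

When (a) fails, it can be restored by tilting, a device used for unconditional models by Huggins and Mackey (2018), Barp et al. (2024) and Liu and Briol (2025). Call a Borel function $w>0$ on $\mathcal Z$ *admissible* if it is continuously differentiable in $y$ and $w(1+\|s\|)+\|\nabla_yw\|$ is bounded. Let $H^w$ be the Stein kernel built from $w(z)\kappa(z-z')w(z')$ in place of $\kappa(z-z')$.

**Proposition 7.** *Every model has an admissible $w$. If $k$ and $l$ are spectrally positive and $w$ is admissible, the wild bootstrap test based on $H^w$ has asymptotic level $\alpha$ at every null law and satisfies statement (c) of Theorem 5.*

Hence $I(R)$ is the optimal exponent for every model.

## 5 EXAMPLES

This section applies the criterion to specific models.

**1. Regression and mixture models** With Gaussian kernels, many common models need no tilting.

**Proposition 8.** *Let $k$ and $l$ be Gaussian. Suppose that each coordinate of the score has the form $s_j=\lambda_ja_j+b_j$. Here $a_j$ is Lipschitz on $\mathcal Z$, $b_j$ is bounded, and $\lambda_j$ takes values in a compact subset of $(0,\infty)$. Then $H$ is bounded from below. The wild bootstrap test has asymptotic level $\alpha$ at every null law, and $-\frac1n\log\beta_n(R)\to I(R)$ for every alternative.*

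This covers mixture density networks $\sum_i\pi_i(x)\mathcal N(\mu_i(x),\operatorname{diag}v_i(x))$ whose variances lie in a compact subset of $(0,\infty)$ and whose means stay within a bounded distance of one Lipschitz function $m$. Indeed, with posterior component weights $\tau_i(z)$, take $a_j=m_j(x)-y_j$ and $\lambda_j=\sum_i\tau_i/v_{ij}$.

The first illustration of Jitkrittum et al. (2020) has $p=\mathcal N(x/2,1)$, $r=\mathcal N(x,1)$ and $x\sim\mathcal N(0,1)$. Its Fisher divergence is $x^2/4$, so (A2) fails. Proposition 8 applies, with $I=\frac12\log\frac54$ and $\bar I=\frac18$.

**2. The shape of the regression function** For Gaussian noise, the criterion can be read off from the mean.

**Proposition 9.** *Let $k$ and $l$ be Gaussian, $\mathcal X=\mathbb R^{d_x}$, and $p(\cdot|x)=\mathcal N(m(x),\mathrm{Id})$, where $\|m\|$ is bounded by a polynomial. Either test is consistent against every alternative if and only if $\sup_{\|x-x'\|\le1}\|m(x)-m(x')\|<\infty$.*

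Linear functions and ReLU networks meet this condition, while $m(x)=x^2$ does not.

**3. Gaussian versus IMQ kernels** The IMQ kernel is usually preferred because it controls weak convergence (Gorham and Mackey, 2017). For the tests of Section 3.1, the comparison is reversed.

**Proposition 10.** *Let $\mathcal X$ be a single point, $p=\mathcal N(0,1)$ and $l(t)=(1+t^2)^{-1/2}$. Both tests are inconsistent against some alternative. If $R$ is Student's distribution with $\nu>2$ degrees of freedom, then $\beta_n(R)\ge c\,n^{-6\nu}$ for some $c>0$ and all large $n$.*

The Student alternative satisfies (A2)–(A4), and with a Gaussian kernel its type-II error is exponentially small. There is no conflict with Zhu et al. (2019), whose IMQ result compares the V-statistic with a threshold that has a deterministic cap.

## 6 CONCLUSION

For spectrally positive kernels, the KCSD characterizes conditional fit whenever it exists. One lower bound on the Stein kernel, which can be checked without data, makes the test exponentially optimal against every alternative. Our results concern translation-invariant kernels, their tilts, and models supported on all of $\mathbb R^{d_y}$. We do not know whether Theorem 2 holds for nonradial $l$, or whether the converse in Theorem 5 holds without bounded sections.

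---

# Supplementary

## A PROOFS

We begin with the standard results on which the proofs rely.

**Lemma 11** (Dembo and Zeitouni, 1998, Section 6.2; Dupuis and Ellis, 1997). *Let $L_n$ be the empirical measure of an i.i.d. sample from a law $P$ on a Polish space. For every weakly closed set $F$ of probability measures,*
$$\liminf_n-\tfrac1n\log\mathbb P(L_n\in F)\ge\inf_{Q\in F}\mathrm{KL}(Q\|P).$$
*The sets $\{Q:\mathrm{KL}(Q\|P)\le t\}$, $t<\infty$, are weakly compact. In the notation of Section 4, the chain rule $\mathrm{KL}(\mu\otimes p\|R)=\mathrm{KL}(\mu\|R_x)+\int c\,d\mu$ holds.*

**Lemma 12** (Serfling, 1980, Section 5.4; McDiarmid, 1989). *A U-statistic of i.i.d. variables with an integrable kernel converges almost surely to its mean. If $f$ is a function of $n$ independent variables, and changing one variable changes $f$ by at most $a$, then $\mathbb P(f-\mathbb Ef\ge t)\le\exp(-2t^2/(na^2))$ for $t>0$.*

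**Notation** Let $\Lambda=\Lambda_k\otimes\Lambda_l$ and $\omega=(\omega_x,\omega_y)$. Let $c_0^2=\int\|\omega_y\|^2d\Lambda$, which is finite because $l\in C^2$. Then $\|\nabla_y\kappa\|\le c_0$, $|\Delta_y\kappa|\le c_0^2$ and $H(z,z)=\|s(z)\|^2+c_0^2$. We write $\mathcal Ff(\omega)=\int f(z)e^{i\omega^\top z}dz$.

Fix a smooth $\chi:\mathbb R^{d_y}\to[0,1]$ that equals one on the unit ball and is supported in the ball of radius two. Set
$$\chi_N(y)=\chi(y/N),\qquad m_N(x)=\sup_{\|y\|\le2N}\|s(x,y)\|.$$
Since $s$ is continuous in $y$, the function $m_N$ is finite and Borel.

### A.1 PROOF OF THEOREM 1

We use the Fourier form of the Stein kernel (cf. Wynne et al., 2022). With $\phi_z(\omega)=(s(z)+i\omega_y)e^{i\omega^\top z}$, formula (1) reads $H(z,z')=\int\phi_z^\top\overline{\phi_{z'}}\,d\Lambda$. If $w$ is a real Borel function such that $w$ and $ws$ are bounded, Fubini's theorem gives

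$$\iint w(z)w(z')H(z,z')\,dR\,dR=\int\Big\|\int w(z)\phi_z(\omega)\,R(dz)\Big\|^2\Lambda(d\omega).\tag{2}$$

Put $A_N=\{\|s\|\le N\}$ and $G_N(\omega)=\int_{A_N}\phi_z(\omega)\,R(dz)$.

**Part 1.** By (2), the integral of $H$ over $A_N\times A_N$ is nonnegative. Monotone convergence gives $\iint H^-\le\iint H^+$. Hence $D_p(R)$ exists exactly when $\iint H^-<\infty$, and it is then nonnegative.

Assume $H_0$. Choose $K_N$ with $R_x(m_N>K_N)\le2^{-N}$, and let $w_N(z)=\chi_N(y)\mathbf 1\{m_N(x)\le K_N\}$. Then $w_Ns$ is bounded. By the Borel–Cantelli lemma, $w_N\to1$ $R$-almost everywhere. Since $p\,\phi_z(\omega)=\nabla_y(p\,e^{i\omega^\top z})$, integration by parts in $y$ gives

$$\Big\|\int w_N\phi_z(\omega)\,dR\Big\|=\Big\|\int\nabla_yw_N\,e^{i\omega^\top z}\,dR\Big\|\le\frac{\|\nabla\chi\|_\infty}N .$$

By (2), $\iint w_N(z)w_N(z')H^+\le\iint H^-+\|\nabla\chi\|^2_\infty/N^2$. Fatou's lemma yields $\iint H^+\le\iint H^-$, so $D_p(R)=0$.

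**Parts 2 and 3.** Assume $D_p(R)=0$. Then $H$ is integrable. By dominated convergence and (2), $G_N\to0$ in $L^2(\Lambda)$.

*Step 1: a subsequence of $G_N$ tends to zero Lebesgue-almost everywhere.* A subsequence tends to zero $\Lambda$-almost everywhere. In part 2, Lebesgue measure is absolutely continuous with respect to each of $\Lambda_k$ and $\Lambda_l$, and hence with respect to their product. This proves the claim.

In part 3, $G_N$ converges pointwise to the continuous function $\int\phi_z(\omega)\,dR$. This function vanishes $\Lambda$-almost everywhere. It therefore vanishes everywhere, since $\Lambda$ has full support.

*Step 2: the local masses are square summable.* Choose $\delta>0$ with $\kappa\ge1/2$ on $[-\delta,\delta]^d$, and partition $\mathbb R^d$ into a grid of cubes $C_m$ of side $\delta$. Partition the unit sphere of $\mathbb R^{d_y}$ into Borel sets $\Gamma_1,\dots,\Gamma_J$ of diameter at most one. Two vectors in the same $\Gamma_j$ have inner product at least $1/2$. Let $M=32c_0+1$ and
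$$C_{mj}=\{z\in C_m\cap\mathcal Z:\ \|s(z)\|\ge M,\ s(z)/\|s(z)\|\in\Gamma_j\}.$$
For $z,z'\in C_{mj}$ with scores $s,s'$, formula (1) gives
$$H(z,z')\ge\tfrac14\|s\|\|s'\|-c_0(\|s\|+\|s'\|)-c_0^2\ge\tfrac18\|s\|\|s'\|.$$
Therefore $\sum_{m,j}\big(\int_{C_{mj}}\|s\|\,dR\big)^2\le8\iint H^+<\infty$. It follows that the numbers
$$a_m:=\int_{C_m}(1+\|s\|)\,dR\le(1+M)R(C_m)+\sum_{j=1}^J\int_{C_{mj}}\|s\|\,dR$$
satisfy $\sum_ma_m^2<\infty$.

*Step 3: the Stein identity holds for compactly supported functions.* Let $\psi\in C_c^\infty(\mathbb R^d)$ be supported in the ball of radius $r$. Define
$$u(t)=\int\big[s(z)\psi(z-t)+(\nabla_y\psi)(z-t)\big]R(dz),$$
and define $u_N$ by restricting the integral to $A_N$. Because every $a_m$ is finite, $u$ is continuous and $u_N\to u$ pointwise. Moreover,
$$\|u_N(t)\|\le C_\psi\sum_ma_m\mathbf 1\{\operatorname{dist}(t,C_m)\le r\}.$$
The number of nonzero terms is bounded uniformly in $t$. By Cauchy–Schwarz and Step 2, the right side is in $L^2(\mathbb R^d)$. Thus $u_N\to u$ in $L^2$, and so $\mathcal Fu_N\to\mathcal Fu$ in $L^2$.

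Each $u_N$ is integrable, and Fubini's theorem gives $\mathcal Fu_N(\omega)=\mathcal F\psi(-\omega)\,G_N(\omega)$. Step 1 now implies $\mathcal Fu=0$. By continuity $u(0)=0$, that is,
$$\int(s\psi+\nabla_y\psi)\,dR=0.\tag{3}$$

*Step 4: identification of the conditionals.* Take $\psi(z)=a(x)b(y)$ in (3), and let $a$ range over $C_c^\infty(\mathbb R^{d_x})$. For each $b\in C_c^\infty(\mathbb R^{d_y})$ we obtain
$$\int\big[s(x,y)b(y)+\nabla b(y)\big]R(dy|x)=0\tag{4}$$
for $R_x$-almost all $x$. Choose a countable family of such $b$ so that each function in $C_c^1$ is a $C^1$ limit of members supported in a common ball. Since $s(x,\cdot)$ is locally bounded, (4) holds for all $b\in C_c^1$ outside a single null set of $x$.

For such an $x$, take $b=f/p(\cdot|x)$ with $f\in C_c^\infty$. Then (4) becomes $\int\nabla f(y)\,p(y|x)^{-1}R(dy|x)=0$. The Radon measure $p(y|x)^{-1}R(dy|x)$ has zero distributional gradient, so it is a constant multiple of Lebesgue measure. The constant is one by normalization. ∎

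### A.2 PROOF OF THEOREM 2

Since the kernels are integrable, $\Lambda$ has a bounded continuous density $\rho=\rho_k\otimes\rho_l$. Also $\kappa\in L^1\cap L^\infty$. Further, $\nabla_y\kappa\in L^2\cap L^\infty$, because $\int\|\omega_y\|^2\rho^2\le c_0^2\|\rho\|_\infty$.

*A formula for the KCSD.* Suppose that $R$ has a smooth density $q$ with $\nabla_yq\in L^1$ and $g:=sq-\nabla_yq\in L^2$. Then $\|s\|q\in L^1+L^2$. Young's inequality, applied to each term of (1), gives $\iint|H|\,dR\,dR<\infty$. Write
$$G_N(\omega)=\mathcal F(g\mathbf 1_{A_N})(\omega)+\int_{A_N}(\nabla_yq+i\omega_yq)e^{i\omega^\top z}dz .$$
The last term tends to zero pointwise, by integration by parts, and it is bounded by $\|\nabla_yq\|_1+\|\omega_y\|$. It therefore tends to zero in $L^2(\Lambda)$. The first term tends to $\mathcal Fg$ in $L^2(d\omega)$, hence in $L^2(\Lambda)$. By (2),
$$D_p(R)=\int\|\mathcal Fg\|^2\rho\,d\omega.\tag{5}$$
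It suffices to construct such $p$ and $q$ with $g\ne0$ and $\rho\,\mathcal Fg=0$. Below, $\varphi$ denotes the standard normal density in the appropriate dimension.

**Case: $k$ is not spectrally positive.** The symmetric set $\{\rho_k=0\}$ meets some centered ball in a set $E$ of positive measure. The function $f(x)=\int_Ee^{-i\omega_x^\top x}d\omega_x$ is real, smooth, square integrable and not identically zero. Take
$$q(z)=\varphi(x)\varphi(y),\qquad p(\cdot|x)=\mathcal N\big(e_1f(x)/\varphi(x),\,\mathrm{Id}\big),$$
where $e_1$ is the first basis vector. Then $g=f(x)\varphi(y)e_1$. Its transform vanishes unless $\omega_x\in E$, so (5) is zero.

**Case: $l$ is not spectrally positive.** The rotation-invariant set $\{\rho_l=0\}$ meets some centered ball in a set $E$ of positive measure. Write
$$F(y)=\int_Ee^{-i\omega_y^\top y}d\omega_y=\Phi(\|y\|).$$
Then $\nabla F\in L^2$, and $\Phi$ is real analytic, even and nonconstant. After replacing $F$ by $-F$ if necessary, there are points $t_j$ with $t_1\ge2$, $t_{j+1}\ge t_j+2$ and $\Phi'(t_j)<0$.

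Choose an open interval $J_j\subset(t_j-1,t_j+1)$ containing $t_j$ on which $\Phi'<0$. Choose a smooth unimodal $\eta_j:\mathbb R\to[0,1]$, supported in $J_j$ and equal to one near $t_j$. For $\theta_j\in[0,1)$, set
$$q_0(t)=e^{-t^2}\Big(1-\sum_j\theta_j\eta_j(t)\Big),\qquad U(t)=\int_0^t\frac{\Phi'(\tau)}{q_0(\tau)}\,d\tau .$$
As $\theta_j\uparrow1$, the integral of $\Phi'/q_0$ over $J_j$ tends to $-\infty$. We may therefore fix $\theta_j$ so that
$$\int_{J_j}\frac{\Phi'}{q_0}\le-\int_0^{t_{j+1}+1}|\Phi'(\tau)|e^{\tau^2}d\tau .$$
Wherever $\Phi'(\tau)>0$ we have $q_0(\tau)=e^{-\tau^2}$. Hence $U\le0$ on each interval $[t_j+1,t_{j+1}+1]$, and $U$ is bounded above on $[0,\infty)$. We can thus normalize
$$q(z)\propto\varphi(x)q_0(\|y\|),\qquad p(y|x)\propto q_0(\|y\|)e^{U(\|y\|)}.$$
The density $q$ is smooth and positive. The model is continuously differentiable, since $\nabla_y[U(\|y\|)]=\nabla F(y)/q_0(\|y\|)$. Because $\int|\eta_j'|=2$, the Gaussian factor ensures $\nabla_yq\in L^1$. Finally, $g$ is a positive multiple of $\varphi(x)\nabla F(y)$. Its transform vanishes unless $\omega_y\in E$, so (5) is zero.

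*A universal kernel that is not spectrally positive.* Let $K\subset[1,2]$ be compact and nowhere dense, with positive measure. Let $\zeta\ge0$ be smooth, vanish exactly on $K$, and equal one outside $[1/2,3]$. The spectral density proportional to $\zeta(\|\omega\|)e^{-\|\omega\|^2}$ is a radial Schwartz function with full support. It vanishes on a set of positive measure. ∎

### A.3 PROOF OF COROLLARY 3

Let $U_M$ and $U_M^\epsilon$ be defined like $\widehat D$ and $\widehat D^\epsilon$, with $\min(H,M)$ in place of $H$. Since $1-\epsilon_i\epsilon_j\ge0$,
$$\widehat D\ge U_M,\qquad\widehat D-\widehat D^\epsilon\ge U_M-U_M^\epsilon.\tag{6}$$

By Theorem 1, $D_p(R)>0$. For large $M$, the kernel $\min(H,M)$ is therefore integrable with positive mean. By Lemma 12, $U_M$ tends to this mean, which settles the threshold test.

Viewed as a U-statistic in the pairs $(z_i,\epsilon_i)$, $U_M^\epsilon$ tends to zero. So (6) gives $\mathbb P(\widehat D^\epsilon\ge\widehat D)\to0$. When $B\ge2/\alpha$, acceptance requires $N_B\ge\alpha B/2$. By Markov's inequality, this has probability at most $(2/\alpha)\,\mathbb P(\widehat D^\epsilon\ge\widehat D)$. ∎

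### A.4 PROOF OF PROPOSITION 4

We first show that
$$I(R)=\inf_{Q\text{ null}}\mathrm{KL}(Q\|R),\qquad\bar I(R)=\mathrm{KL}(R_x\otimes p\,\|\,R).\tag{7}$$
The second identity is the chain rule. For the first, let $Z=\int e^{-c}dR_x$. If $Z=0$, then $c=\infty$ almost everywhere and both sides are infinite. Otherwise let $\mu^*=e^{-c}R_x/Z$. Whenever $\mathrm{KL}(\mu\|R_x)+\int c\,d\mu$ is finite, it equals $\mathrm{KL}(\mu\|\mu^*)-\log Z$. It is finite at $\mu=\mu^*$, which proves (7).

Let $Q$ be a null law and let $t'>\mathrm{KL}(Q\|R)$. By the law of large numbers, $\prod_i(dQ/dR)(z_i)\le e^{nt'}$ with $Q$-probability tending to one. Hence any events $\mathcal A_n$, which may involve auxiliary randomization, satisfy
$$\mathbb P_Q(\mathcal A_n)\le e^{nt'}\mathbb P_R(\mathcal A_n)+o(1).\tag{8}$$
Take $\mathcal A_n$ to be acceptance. Validity gives $\liminf_n e^{nt'}\beta_n(R)>0$, and the first claim follows from (7).

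For the second claim, take $Q=R_x\otimes p$ and $\bar I(R)<t'<t$. Let $\mathcal A_n$ be the event that the test accepts and $\beta_n(R|X)\le e^{-nt}$. Then $\mathbb P_R(\mathcal A_n)\le e^{-nt}$, so (8) gives $\mathbb P_Q(\mathcal A_n)\to0$. The covariates have the same law under $Q$ and $R$. If $\beta_n(R|X)\le e^{-nt}$ held with probability tending to one, the test would therefore reject under $Q$ with probability tending to one. This contradicts validity. ∎

### A.5 PROOF OF THEOREM 5

The implications (a) ⇒ (b) and (c) ⇒ (d) are immediate.

**(b) ⇒ (a).** If (a) fails, choose distinct pairs with $H(v_j,v_j')\le-16^j$. For any $v_0\in\mathcal Z$, the probability measure
$$R=\tfrac13\delta_{v_0}+\sum_{j\ge1}4^{-j}(\delta_{v_j}+\delta_{v_j'})\tag{9}$$
has $\iint H^-=\infty$. By Section A.1, $D_p(R)$ does not exist.

**(a) ⇒ (c).** Let $H\ge-b$ with $b\ge1$, and let $M\ge b$ be an integer. Then $|\min(H,M)|\le M$.

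*Step 1: removing the bootstrap.* Condition on a sample with $U_M>1/M$. The threshold test rejects once $\gamma_n\le1/M$. For the bootstrap test, (6) shows that $\widehat D^\epsilon\ge\widehat D$ implies $U_M^\epsilon>1/M$. The variable $U_M^\epsilon$ has conditional mean zero, and changing one sign changes it by at most $4M/n$. By Lemma 12, this event has probability at most $e^{-n/(8M^4)}$.

For large $n$, acceptance requires the event to occur in at least $\alpha B/2$ of the independent draws. A union bound over subsets of the draws gives, for both tests and all large $n$,
$$\mathbb P(\text{accept},\,U_M>1/M)\le2^{B_n}\exp\Big(-\frac{\alpha nB_n}{16M^4}\Big).\tag{10}$$
Since $B_n\to\infty$, this is eventually smaller than $e^{-nt}$ for every fixed $t$.

*Step 2: passing to closed sets.* The score may be discontinuous in $x$, so we record it as an extra coordinate. Let $\Psi(z)=(z,s(z))\in\mathbb R^{d+d_y}$. Let $P$ be the law of $\Psi(z)$ under $R$, and let $L_n$ be the empirical measure of the $\Psi(z_i)$. By (1), $H(z,z')=h(\Psi(z),\Psi(z'))$ for a continuous function $h$ on $\mathbb R^{d+d_y}\times\mathbb R^{d+d_y}$. Define
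$$h_M=\max(-b,\min(h,M)),\qquad F_M=\Big\{\tilde Q:\iint h_M\,d\tilde Q\,d\tilde Q\le2/M\Big\}.$$
The sets $F_M$ are weakly closed and decrease with $M$. We have $|\iint h_M\,dL_n\,dL_n-U_M|\le2M/n$. So for $n\ge2M^2$, the inequality $U_M\le1/M$ implies $L_n\in F_M$. By (10) and Lemma 11,
$$\liminf_n-\tfrac1n\log\beta_n(R)\ge e_M:=\inf_{\tilde Q\in F_M}\mathrm{KL}(\tilde Q\|P).$$

*Step 3: removing the truncation.* If $\sup_Me_M=\infty$, the first bound in (c) follows. Otherwise let $\sup_Me_M<t<\infty$. The sets $F_M\cap\{\mathrm{KL}(\cdot\|P)\le t\}$ are nonempty, compact and nested, so they share a point $\tilde Q$.

Define $Q$ on $\mathcal Z$ by $dQ/dR=(d\tilde Q/dP)\circ\Psi$. Its image under $\Psi$ is $\tilde Q$, and $\mathrm{KL}(Q\|R)=\mathrm{KL}(\tilde Q\|P)\le t$. For every $M$, we have $\iint\min(H,M)\,dQ\,dQ\le2/M$. Monotone convergence gives $D_p(Q)\le0$, so $Q$ is a null law by Theorem 1. By (7), $I(R)\le t$. Hence $\sup_Me_M\ge I(R)$, which proves the first bound in (c).

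*Step 4: conditioning on the covariates.* Let $F_M'$ consist of the members of $F_M$ whose $x$-marginal is within Prokhorov distance $1/M$ of $R_x$. These sets are again closed and decreasing. Let $e_M'$ be the infimum of $\mathrm{KL}(\cdot\|P)$ over $F_M'$. The law $Q$ produced by Step 3 must now be $R_x\otimes p$, so $\sup_Me_M'\ge\bar I(R)$.

Fix $t<\bar I(R)$ and choose $M$ with $e_M'>t$. Let $\mathcal E_n$ be the event that the empirical measure of the covariates is within Prokhorov distance $1/M$ of $R_x$. Steps 1 and 2 give
$$\sum_ne^{nt}\,\mathbb E\big[\beta_n(R|X)\mathbf 1_{\mathcal E_n}\big]=\sum_ne^{nt}\,\mathbb P(\text{accept},\,\mathcal E_n)<\infty .$$
Almost surely, $\mathcal E_n$ holds for all large $n$. Therefore $e^{nt}\beta_n(R|X)\to0$ almost surely. Letting $t\uparrow\bar I(R)$ along a sequence completes the proof of (c).

**(d) ⇒ (a) under bounded sections.** We first show how one pair of observations can force acceptance. Suppose that two indices $a\ne a'$ satisfy
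$$2H(z_a,z_{a'})<-\sum_{i\ne j,\ \{i,j\}\ne\{a,a'\}}|H(z_i,z_j)|.\tag{11}$$
Then $\widehat D<0$, and the threshold test accepts. If $\epsilon_a\ne\epsilon_{a'}$, then also $\sum_{i\ne j}(1-\epsilon_i\epsilon_j)H(z_i,z_j)<0$. Thus $N_B$ is at least a $\mathrm{Binomial}(B,1/2)$ variable. Since $\alpha<1/2$, the bootstrap test accepts with conditional probability tending to one, uniformly over samples satisfying (11).

Now assume that (a) fails. Let $n_j=4^j$ and $S_0=\{v_0\}$ for any $v_0\in\mathcal Z$. Given the finite set $S_{j-1}$, let
$$K_j=\sup\{|H(z,z')|:z\in S_{j-1},\ z'\in\mathcal Z\}<\infty.$$
Choose $v_j,v_j'$ with $H(v_j,v_j')<-n_j^2K_j$, and set $S_j=S_{j-1}\cup\{v_j,v_j'\}$. The two new points differ because $H(z,z)\ge0$. They lie outside $S_{j-1}$ by the definition of $K_j$.

Let $R$ be the law (9). It is discrete, and hence an alternative. At $n=n_j$, consider the event that $v_j$ and $v_j'$ each appear exactly once and all other observations lie in $S_{j-1}$. Its probability is
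$$\frac{n(n-1)}{n^2}\Big(1-\frac8{3n}\Big)^{n-2}\longrightarrow e^{-8/3}.$$
On this event (11) holds, so $\limsup_n\beta_n(R)\ge e^{-8/3}$. ∎

### A.6 PROOF OF PROPOSITION 6

Repeat the last construction with $v_j'=v_j$ and $h_j:=H(v_j,v_j)>5n_j^2K_j$. This is possible because $s$ is unbounded. At $n=n_j$, with probability tending to $2e^{-8/3}$, exactly two observations $z_a,z_{a'}$ equal $v_j$ and the others lie in $S_{j-1}$. On this event, $\widehat D\le3h_j/n^2+K_j$.

We always have $\sum_i|W_i-1|\le2n$. So $(W_a-1)(W_{a'}-1)\ge2$ implies
$$\widehat D^*\ge4h_j/n^2-4K_j>\widehat D.$$
The pair $(W_a,W_{a'})$ converges in law to two independent Poisson variables with mean one. The probability that $(W_a-1)(W_{a'}-1)\ge2$ therefore tends to $(1-2/e)^2-(2e)^{-2}>0.0359$. This exceeds $\alpha$, so the test accepts with conditional probability tending to one. ∎

### A.7 PROOF OF PROPOSITION 7

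Let
$$w(z)=\sum_{N\ge1}2^{-N}\frac{\chi_N(y)}{1+m_N(x)}.$$
The series and its $y$-gradient converge uniformly. We have $w>0$, $w(1+\|s\|)\le1$ and $\|\nabla_yw\|\le\|\nabla\chi\|_\infty$, so $w$ is admissible.

Now let $w$ be any admissible weight, and put $v=ws+\nabla_yw$. With primes denoting evaluation at $z'$,
$$H^w(z,z')=\kappa\,v^\top v'+(wv'-w'v)^\top\nabla_y\kappa-ww'\Delta_y\kappa,$$
where $\kappa$ and its derivatives are evaluated at $z-z'$. This kernel is bounded. It equals $ww'$ times the kernel (1) of the model $p^w(y|x)\propto w(z)p(y|x)$. For any law $Q$, let $Q^w\propto wQ$. Then
$$\iint H^w\,dQ\,dQ=\Big(\int w\,dQ\Big)^2D_{p^w}(Q^w).$$

The $x$-marginals of $Q$ and $Q^w$ are equivalent, and $Q^w(dy|x)\propto w(z)Q(dy|x)$. By Theorem 1, the left side is nonnegative and vanishes exactly when $Q=Q_x\otimes p$.

The proof of (a) ⇒ (c) now applies to $H^w$, with $\Psi(z)=(z,w(z),v(z))$. Under each null law, $H^w$ is a bounded positive definite kernel with zero mean, and is hence degenerate. Its diagonal is positive. The level statement follows from the result of Dehling and Mikosch (1994) recalled in Section 3.1. ∎

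### A.8 PROOFS OF PROPOSITIONS 8–10

For $l(t)=e^{-\|t\|^2/(2\sigma^2)}$ and $u=(y-y')/\sigma^2$, formula (1) becomes
$$H(z,z')=\kappa(z-z')\big[(s-u)^\top(s'+u)+d_y/\sigma^2\big].\tag{12}$$

**Proposition 8.** Write $s_j-u_j=\lambda_jA$ and $s_j'+u_j=\lambda_j'A'$. The assumptions give $|A-A'|\le C(1+\|z-z'\|)$. Since $AA'\ge-(A-A')^2/4$, formula (12) yields
$$H(z,z')\ge-C'\kappa(z-z')(1+\|z-z'\|)^2.$$
The right side is bounded.

To check the level, fix $x$ and let $f=\chi_N^2\,a_j(x,\cdot)$. This function is Lipschitz with compact support, so $\int(s_jf+\partial_{y_j}f)\,p\,dy=0$. With $T^2=\int\chi_N^2a_j^2\,p\,dy$, Cauchy–Schwarz gives
$$(\inf\lambda_j)\,T^2\le(\|b_j\|_\infty+2\|\nabla\chi\|_\infty)\,T+\operatorname{Lip}(a_j).$$
This bounds $T$ uniformly in $N$ and $x$. By Fatou's lemma, $\sup_x\int\|s\|^2p\,dy<\infty$. The test therefore has asymptotic level $\alpha$ at every null law. Proposition 4 and Theorem 5 give the exponent. ∎

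**Proposition 9.** The score $s=m(x)-y$ has polynomial growth, so $H$ has bounded sections. By Theorem 5, it suffices to decide when $H$ is bounded from below.

If the supremum is finite, subdividing a segment gives $\|m(x)-m(x')\|\le C(1+\|x-x'\|)$. Then (12) yields $H\ge-\kappa(z-z')\|s-s'-2u\|^2/4$, and the right side is bounded.

If the supremum is infinite, take $y=y'=(m(x)+m(x'))/2$. Then
$$H(z,z')=k(x-x')\big[d_y/\sigma^2-\|m(x)-m(x')\|^2/4\big],$$
which is unbounded from below over $\|x-x'\|\le1$. ∎

**Proposition 10.** With $t=y-y'$, formula (1) gives $H(y,y')=yy'l(t)+tl'(t)-l''(t)$. The last two terms are bounded. Since $|y'|\,l(t)\le|y|+1$, we have
$$|H(y,y')|\le C(1+y^2),\tag{13}$$
so $H$ has bounded sections. On the other hand, $H(y,-y)\to-\infty$ as $y\to\infty$. Theorem 5 gives the first claim.

For the Student alternative, consider the event
$$y_1\in[n^3,2n^3],\qquad y_2\in[-2n^3,-n^3],\qquad\sum_{i\ge3}(1+y_i^2)\le2n\,\mathbb E(1+y^2).$$
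By independence and Markov's inequality, it has probability at least $c'n^{-6\nu}$. On this event, $H(y_1,y_2)\le-n^3/5+O(1)$. By (13), the absolute values of all other terms sum to $O(n^2)$. Thus (11) holds for large $n$, and each test accepts with conditional probability at least $1/2$. ∎
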